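# Chaos in the ODE Transport to Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

### Transported Quasi-Monte Carlo Points Can Converge Arbitrarily Close to the Monte Carlo Rate

**Abstract.** Klebanov and Sullivan gave a closed-form ODE whose flow $T$ carries a standard normal distribution to a Gaussian mixture, and proposed applying $T$ to higher-order quadrature points. They left open which integrands keep their convergence rate. We show that even linear ones need not. For every dimension $d\ge6$ and every $\varepsilon>0$ we construct a finite Gaussian mixture, independent of the number $N$ of points, whose mean is estimated by transported Owen-scrambled Sobol' or Halton points with error exceeding $N^{-1/2-\varepsilon}$, with probability tending to one. There are such examples both for symmetric and for Cholesky scaling matrices. For $d\ge7$ and a randomly oriented mixture with symmetric scalings, a mean-square bound of the same order holds for rules with arbitrary real weights, provided their nodes have polynomially separated directions and they converge at an algebraic rate on smooth bump functions. The cause is a horseshoe that the ODE simulates in the tails. Conversely, for every finite mixture with symmetric scalings, scrambled nets achieve an exponent strictly above $1/2$ on Lipschitz integrands.

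**Keywords.** Quasi-Monte Carlo • transport maps • mixture distributions • lower bounds • horseshoes

**2020 Mathematics Subject Classification.** 65D32 • 65C05 • 11K36 • 37D45

## 1. Introduction

To estimate an expected value $\mathbb E_{\mathbb P_{\rm tar}}[f]$, one can take a quadrature rule for the standard normal distribution $\gamma$ on $\mathbb R^d$ and move its nodes by a map $T$ with $T_\sharp\gamma=\mathbb P_{\rm tar}$:
$$
\mathbb E_{\mathbb P_{\rm tar}}[f]=\mathbb E_\gamma[f\circ T]\approx\sum_{n=1}^N\lambda_nf(T(x_n)).\tag{1.1}
$$
If the rule has a certain convergence rate on a class $\mathcal C$, then (1.1) has that rate on $\mathcal C_T=\{f\mid f\circ T\in\mathcal C\}$. For quasi-Monte Carlo (QMC) points one hopes for nearly $N^{-1}$, in place of the Monte Carlo (MC) rate $N^{-1/2}$.

Klebanov and Sullivan (2023) constructed such a map for mixture targets as the flow of an explicit ODE, and posed the description of $\mathcal C_T$ as their main open problem. For a finite Gaussian mixture there are good reasons for optimism:

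- the map $T$ is a smooth diffeomorphism of at most linear growth;
- their experiments show rates well above that of MC;
- the defect they observe is a near-discontinuity along a curve. Even a true jump across a smooth compact hypersurface meets only $O(N^{1-1/d})$ of $N$ congruent cubes, so it still allows scrambled nets the rate $N^{-1/2-1/(2d)}$.

Our main contribution is a family of mixtures for which almost all of the gain over MC disappears, in a fixed dimension. Throughout, the ODE is solved exactly.

- **Loss of regularity.** For $d\ge6$ and $s>0$ there is a finite mixture for which a coordinate of $T$ does not have $s$ derivatives in the Gaussian $L^2$ sense (Theorem 5.1).
- **Loss of rate.** For $d\ge6$ and $\varepsilon>0$ there is a finite mixture on which Owen-scrambled points have error above $N^{-1/2-\varepsilon}$ with probability tending to one. This holds for every integrable, non-constant, real-analytic function of that coordinate (Theorem 6.1).
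- **Other rules.** For $d\ge7$, an estimate of the same order holds in mean square over the orientation of the mixture, for weighted rules satisfying a separation and a consistency condition (Theorem 6.2). Randomly shifted low-discrepancy lattices are covered.
- **Sharpness.** For symmetric scaling matrices with spectra in $[1/\kappa,\kappa]$, $\kappa\ge2$, and Lipschitz integrands, scrambled nets have exponent at least $1/2+1/(108\,d\log\kappa)$ (Theorem 6.5).

The mechanism is as follows. At distance $R$ from the origin, many components can have comparable densities in a region of width $1/R$. There the ODE follows an essentially autonomous vector field for a time of order $R^2$. We make this field a horseshoe with $M$ branches. It creates oscillations on the scale $M^{-R^2}$, up to factors $e^{O(R^2)}$, on a set of probability $e^{-O(R^2)}$. The implied constants do not depend on $M$. Taking $M$ large therefore makes the probability an arbitrarily small power of the scale.

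**Remark 1.1.** The targets themselves are easy. Since the number of components is fixed, applying scrambled nets to each component separately estimates the mean at nearly the rate $N^{-1}$ (Owen, 2006). The loss is caused by the transport. Our mixtures depend on $\varepsilon$ and are very badly conditioned, and the statements are asymptotic, so they do not conflict with the published experiments.

Section 2 reviews earlier work. Sections 3 and 4 introduce the quadrature rules and the ODE. Section 5 presents the chaotic mixtures, Section 6 derives the error bounds, and Section 7 lists open questions. The construction is carried out in Appendix A.

## 2. Related Work

We refer to the arXiv version of Klebanov and Sullivan (2023). Their transport has since been used in filtering by Klebanov, Schillings and Wrischnig (2026). Cui, Dick and Pillichshammer (2023) and Ho, Owen and Pan (2025) analyse QMC methods that allocate points to the components instead.

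Most theory for transported QMC gives sufficient conditions for a rate near $N^{-1}$, through the boundary growth condition of Owen (2006). Liu (2024) treats a parametrised family of maps. Zeng and Chen (2026) and Chen and Yu (2026) treat Euler discretisations of flows whose velocity has bounded derivatives. The velocity considered here need not have bounded derivatives when the covariances differ.

On the negative side, Gottschalk, Partow and Riedlinger (2025) show that a diffeomorphism of the cube preserves mixed smoothness only if it acts coordinatewise, up to a permutation. Isotropic smoothness survives in their setting. Tam, Liu, Engelhardt and Bai (2026) show that all transports to a two-component mixture develop large gradients as the components shrink. He and Wang (2015) prove dimension-dependent gains over MC for discontinuous integrands. We know of no earlier result in which fixed finite Gaussian mixtures in a fixed dimension bring the exponent arbitrarily close to $1/2$.

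Several ideas come from other fields.

- Jabin (2016) and Alberti, Crippa and Mazzucato (2019) construct flows that destroy Sobolev regularity, the latter by combining rescaled mixing flows. They design the velocity freely. We have only finitely many matrices to choose, and these must serve at all scales.
- The horseshoe is due to Smale (1967).
- Our limiting fields are closely related to replicator dynamics, whose approximation power was shown by Andrade, Frongillo and Piliouras (2021).
- Building a robust structure, extending it by a Cauchy problem and then approximating by entire solutions follows the strategy of Enciso and Peralta-Salas (2012) for Beltrami fields.
- Averaging over rotations is a classical device in discrepancy theory (Beck and Chen, 1987).

## 3. Rough Integrands and Scrambled Points

Let $T^{\mathcal N}\colon(0,1)^d\to\mathbb R^d$ apply the standard normal quantile function to each coordinate. The letters $c,C$ denote positive constants that may change from line to line.

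**Definition 3.1.** A continuous function $g\colon\mathbb R^d\to\mathbb R$ is *$\varepsilon$-rough* if, for all sufficiently small $\Delta>0$,
$$
(\gamma\otimes\gamma)\{(x,x')\mid |x-x'|\le\Delta,\ |g(x)-g(x')|\ge\Delta^\varepsilon\}\ge\Delta^{d+\varepsilon}.\tag{3.1}
$$

Roughness is invariant under rotations. After adding dummy variables, an $\varepsilon$-rough function is $\varepsilon'$-rough for every $\varepsilon'>\varepsilon$. The pairs in (3.1) contribute at least $\Delta^{3\varepsilon-2s}$ to the squared fractional Sobolev seminorm
$$
\iint\frac{|g(x)-g(x')|^2}{|x-x'|^{d+2s}}\,d\gamma(x)\,d\gamma(x'),
$$
which is therefore infinite for $s>3\varepsilon/2$.

**Definition 3.2.** A sequence of random point sets $U_1,\dots,U_N\in(0,1)^d$ is *scrambled with depth $K\ge1$* if the following hold for all large $N$ in the sequence.

- **(S1)** There is a grid partition of the cube into congruent boxes with sides at least $N^{-K}$ such that, given the box of each point, the points are independent and uniform in their boxes.
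- **(S2)** The equal-weight rule has mean-square error at most $CN^{-1/2}$ for every measurable integrand with values in $[0,1]$.

**Example 3.3.** Apply Owen's nested uniform scrambling to the first $N=2^m$ Sobol' points or the first $N$ Halton points. In a coordinate with base $b$, the first $\lceil\log_bN\rceil$ digits distinguish the points, so all later digits are independent and uniform. This gives (S1) with $K=2$. For every square-integrable integrand these rules are unbiased, with variance at most a constant times the MC variance (Owen, 1998; Owen and Pan, 2024). This gives (S2). Digit interlacing preserves Lebesgue measure, so the same argument covers the higher-order scrambled Sobol' nets of Dick (2011), with $K$ equal to the interlacing factor.

## 4. The Mixture ODE: Background

Let $\mathbb P_{\rm tar}=\sum_{j=1}^Jw_j\,\mathcal N(a_j,A_jA_j^\top)$ with $w_j>0$. We call the mixture *centred* if all $a_j=0$. It is in *symmetric form* if all $A_j$ are symmetric positive definite, and in *Cholesky form* if all are lower triangular with positive diagonal. Klebanov and Sullivan state their theorem in the first form and run their main experiments in the second.

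With $G_j(t)=(1-t)I+tA_j$, put
$$
\xi_j=G_j^{-1}(x-ta_j),\qquad v_j=a_j+\dot G_j\xi_j,\qquad \beta_j=-G_j^{-\top}\xi_j,\qquad p_j\propto\frac{w_j}{\det G_j}e^{-|\xi_j|^2/2},
$$
where $\sum_jp_j=1$. Their transport map $T$ is the time-one flow of
$$
\dot x=v(t,x):=\sum_jp_jv_j.\tag{4.1}
$$
The field is smooth and grows at most linearly, so the flow exists globally. The vector $\beta_j$ is the gradient of the logarithm of the $j$th density. Hence
$$
D_xv=\sum_jp_j\dot G_jG_j^{-1}+\operatorname{Cov}_p(v_j,\beta_j),\qquad \operatorname{Cov}_p(v_j,\beta_j):=\sum_jp_j(v_j-v)\beta_j^\top.\tag{4.2}
$$

For centred mixtures these formulae make sense for any smooth paths $G_j$ of matrices with positive determinant. A change of variables $x\mapsto P(t)x$ then simply replaces $G_j$ by $PG_j$.

**Lemma 4.1.** *Suppose that $a_j=0$, that $\|G_j\|,\|G_j^{-1}\|\le C_0$ on $[0,1]$, and that $\int_0^1\max_j\|\dot G_j\|\,dt\le C_0$. Then the time-one flow $\Phi$ of (4.1) satisfies*
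$$
|\Phi^{\pm1}(x)|\le C|x|,\qquad\|D\Phi^{\pm1}(x)\|\le e^{C(1+|x|^2)},\tag{4.3}
$$
*where $C$ depends only on $C_0$.*

**Proof.** Let $m(t)=\max_j\|\dot G_j\|$. Then $|v|\le C_0m|x|$, and (4.2) gives $\|D_xv\|\le m(C_0+C_0^3|x|^2)$. Apply Grönwall's inequality forwards and backwards in time. ∎

## 5. Mixtures with Chaotic Transport

**Theorem 5.1 (Rough transport).** *Let $d\ge6$ and $\varepsilon>0$. In each of the symmetric and Cholesky forms there are a centred finite Gaussian mixture and a unit vector $e$ such that $\varphi(e\cdot T)$ is $\varepsilon$-rough for every non-constant real-analytic $\varphi\colon\mathbb R\to\mathbb R$. The vector $e$ is a coordinate vector, and $e\cdot T$ depends only on the first six coordinates.*

**Proof.** See Appendix A. ∎

For an orthogonal matrix $O$, replacing each $A_j$ by $O^\top A_jO$ replaces $T$ by $T_O=O^\top\circ T\circ O$. In the symmetric form, we can therefore obtain roughness in any prescribed direction $e$. The choice $e\propto(1,\dots,1)$ covers the test integrands $f_3$, $f_8$ and $f_9$ of Klebanov and Sullivan, for instance $\cos(0.3+d^{-1}\sum_jy_j)$.

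The proof passes through the following class of vector fields.

**Definition 5.2.** A *softmax field* is a vector field on $\mathbb R^4$ of the form
$$
F(\zeta)=\Gamma\sum_i\pi_i(\zeta)u_i,\qquad\pi_i(\zeta)=\frac{\mu_ie^{k\omega_i\cdot\zeta}}{\sum_l\mu_le^{k\omega_l\cdot\zeta}}.
$$
Here the sum is finite, $\Gamma,k>0$, the $\mu_i>0$ sum to one, and each $(\omega_i,u_i)$ is an orthonormal pair. Its derivative is $DF=k\Gamma\operatorname{Cov}_\pi(u_i,\omega_i)$.

Lemma A.3 finds robust horseshoes with any number of branches among softmax fields. Proposition A.4 shows that the tail of the mixture ODE can imitate any softmax field. In the Cholesky form one component per index $i$ suffices. In the symmetric form we use a relay of many groups of components, each of which dominates for a short time.

## 6. Consequences for Quadrature

### 6.1. Scrambled Points

**Theorem 6.1.** *Let $d\ge6$, $K\ge1$ and $0<\varepsilon<1/2$. In each of the two forms there are a centred finite Gaussian mixture and a unit vector $e$ with the following property. Let $f(y)=\varphi(e\cdot y)$ be $\mathbb P_{\rm tar}$-integrable, with $\varphi$ non-constant and real-analytic. Then every sequence that is scrambled with depth $K$ satisfies*
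$$
\mathbb P\Big(\Big|\frac1N\sum_{n=1}^Nf\big(T(T^{\mathcal N}U_n)\big)-\mathbb E_{\mathbb P_{\rm tar}}[f]\Big|>N^{-1/2-\varepsilon}\Big)\longrightarrow1.
$$

**Proof.** Apply Theorem 5.1 with $\varepsilon'=\varepsilon/(8K)$. Put $g=f\circ T\circ T^{\mathcal N}$ and $\Delta=N^{-2K}$. The inverse of $T^{\mathcal N}$ is 1-Lipschitz, so (3.1) holds for $g$ and $\varepsilon'$ on the cube with Lebesgue measure. Pairs at distance at most $\Delta$ lying in different boxes of (S1) have measure at most $C\Delta^{d+1}N^K=C\Delta^{d+1/2}$, which is negligible in comparison.

For a random variable $Y$ let $Q(Y,\lambda)=\sup_a\mathbb P(a\le Y\le a+\lambda)$. For a box $B$, let $U_B$ be uniform on $B$ and set $\chi(B)=1-Q(g(U_B),\Delta^{\varepsilon'}/2)$. Given any interval of length $\Delta^{\varepsilon'}/2$, each pair counted in (3.1) has a value of $g$ outside it. The pairs inside $B$ thus have measure at most $2(2\Delta)^d|B|\chi(B)$, and
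$$
\sum_B|B|\chi(B)\ge c\Delta^{\varepsilon'}.
$$
Let $B_n$ be the box of $U_n$. By (S2) and Chebyshev's inequality, $\sum_n\chi(B_n)\ge cN\Delta^{\varepsilon'}$ outside an event of probability $O(N^{-1/2+4K\varepsilon'})=o(1)$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $Y_n$ and $0<\lambda\le L$,
$$
Q\Big(\sum_nY_n,L\Big)\le C\frac L\lambda\Big(\sum_n\big(1-Q(Y_n,\lambda)\big)\Big)^{-1/2}.
$$
Apply it conditionally on the boxes, with $Y_n=g(U_n)$, $\lambda=\Delta^{\varepsilon'}/2$ and $L=2N^{1/2-\varepsilon}$. Outside the exceptional event the bound is $CN^{-\varepsilon+3K\varepsilon'}=o(1)$. ∎

In particular, if such points have rate $O_p(N^{-1/2-2\varepsilon})$ on a class $\mathcal C$, then $\mathcal C_T$ does not contain the linear function $e\cdot y$.

### 6.2. Rules with Arbitrary Weights

A single mixture cannot defeat every rule, since the nodes could be preimages under $T$ of good nodes for the target. We therefore fix the rule and rotate the mixture. Every rotated target has mean zero.

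**Theorem 6.2.** *Let $d\ge7$, $K\in\mathbb N$ and $\varepsilon>0$. There are a centred finite Gaussian mixture in symmetric form and an $N_0$ with the following property. Let $N\ge N_0$, and let non-zero nodes $x_1,\dots,x_N$ and real weights $\lambda_n$ satisfy:*

- **(R1)** *the angle between any two nodes has sine at least $N^{-K}$;*
- **(R2)** *$|\sum_n\lambda_n\psi(x_n)-\mathbb E_\gamma[\psi]|\le N^{-1/K}$ whenever $\|\psi\|_{C^K}\le1$ and $\psi$ is supported in a ball of radius one.*

*Then, for a Haar-distributed orthogonal matrix $O$,*
$$
\mathbb E\,\Big|\sum_n\lambda_nT_O(x_n)\Big|^2\ge N^{-1-\varepsilon}.
$$

**Proof.** Put $L=N^{2K+2}$ and $\Delta=L^{-4d}$. Fix $\varepsilon'\in(0,1/2)$, independent of $N$, with $\Delta^{38\varepsilon'}\ge N^{-\min(\varepsilon,1/K)/2}$. Take the mixture of Theorem 5.1 for $\varepsilon'$ in dimension $d-1$, and replace $A_j$ by $A_j\oplus1$. Then $g=e\cdot T$ does not depend on the last coordinate, and $|g(x)|\le C|x|$. It suffices to bound $\mathbb E|\sum_n\lambda_ng(Ox_n)|^2$ from below.

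*Step 1: near-orthogonality.* Give the unit sphere its uniform probability measure. Let $h_r$ be the projection of $\theta\mapsto g(r\theta)$ onto the spherical harmonics of degree greater than $L$.

Let $\theta,\theta'$ be unit vectors at angle $\alpha$. For harmonics $Y,Y'$ of the same degree $l$, Schur orthogonality gives $\mathbb E[Y(O\theta)Y'(O\theta')]=\langle Y,Y'\rangle P_l(\cos\alpha)$. For different degrees the expectation is zero. Here $P_l$ is the zonal polynomial with $P_l(1)=1$. Laplace's formula reads $P_l(\cos\alpha)=\mathbb E(\cos\alpha+\mathrm iw\sin\alpha)^l$, where $w$ is a coordinate of a uniform point on $S^{d-2}$. Hence
$$
|P_l(\cos\alpha)|\le\mathbb E\,e^{-l(1-w^2)\sin^2\alpha/2}\le\frac C{l\sin^2\alpha}.
$$
For two different nodes, $l>L$ and large $N$, this is at most $1/(2N)$ by (R1). Discarding the low degrees and using the Cauchy–Schwarz inequality twice gives
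$$
\mathbb E\Big|\sum_n\lambda_ng(Ox_n)\Big|^2\ge\sum_n\lambda_n^2\|h_{|x_n|}\|_2^2-\frac1{2N}\Big(\sum_n|\lambda_n|\,\|h_{|x_n|}\|_2\Big)^2\ge\frac12\sum_n\lambda_n^2\|h_{|x_n|}\|_2^2.\tag{6.1}
$$

*Step 2: roughness on spheres.* Let $\rho^2=8\varepsilon'\log(1/\Delta)$. Among the pairs in (3.1) on $\mathbb R^{d-1}$, those with $|x|>\rho$ have measure at most $C\Delta^{d-1}e^{-\rho^2/4}=C\Delta^{d-1+2\varepsilon'}$. The others lie in the ball of radius $\rho+1$ and have Lebesgue measure at least $\Delta^{d-1+\varepsilon'}/2$.

For $r\in[2\rho+2,2\rho+4]$, lift these pairs by $x\mapsto(x/r,\sqrt{1-|x|^2/r^2})$. The lift is 1-Lipschitz on that ball and decreases measures by at most a power of $\log N$. We obtain pairs on the sphere of measure at least $\Delta^{d-1+2\varepsilon'}$, at distance at most $\Delta$, on which $g(r\,\cdot)$ differs by at least $\Delta^{\varepsilon'}$.

By the Nikolskii and Bernstein inequalities, the part of $g(r\,\cdot)$ of degree at most $L$ has Lipschitz constant at most $CL^dr$. So $h_r$ differs by at least $\Delta^{\varepsilon'}/2$ on these pairs. Since
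$$
\iint_{|\theta-\theta'|\le\Delta}|h_r(\theta)-h_r(\theta')|^2\le C\Delta^{d-1}\|h_r\|_2^2,
$$
we get $\|h_r\|_2^2\ge c\Delta^{4\varepsilon'}$.

*Step 3: weight of the shell.* Apply (R2) to a non-negative bump in a unit ball inside the shell $2\rho+2\le|x|\le2\rho+4$. Its integral is at least $ce^{-(2\rho+4)^2/2}\ge\Delta^{17\varepsilon'}$. The nodes in the shell therefore satisfy $\sum|\lambda_n|\ge\Delta^{17\varepsilon'}/2$, and so $\sum\lambda_n^2\ge\Delta^{34\varepsilon'}/(4N)$. The right-hand side of (6.1) is thus at least $c\Delta^{38\varepsilon'}/N\ge N^{-1-\varepsilon}$. ∎

**Corollary 6.3.** *Let $d\ge7$, $K\in\mathbb N$ and $\varepsilon>0$. There is a centred finite Gaussian mixture in symmetric form such that the following holds for large $N$. Take $N$ points in the cube with star discrepancy at most $N^{-1/K}$ and mutual toroidal maximum-norm distances at least $N^{-K}$. Apply a uniform random shift modulo one, and then $T_O\circ T^{\mathcal N}$ with an independent Haar-distributed $O$. The sample mean has mean-square error at least $\frac12N^{-1-\varepsilon}$.*

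**Proof.** We apply Theorem 6.2 with $\max(d,2K+13)$ in place of $K$. A shift increases the star discrepancy by at most a factor $4^d$. For a test function $\psi$, the Hardy–Krause variation of $\psi\circ T^{\mathcal N}$ is $\int|\partial_1\cdots\partial_d\psi|\le C$. So (R2) follows from the Koksma–Hlawka inequality. By Lemma A.5, (R1) holds with probability at least $1/2$. ∎

**Remark 6.4.** Sparse grids have collinear nodes and violate (R1), but a tiny translation removes this obstacle. Suppose the nodes have norms at most $N^K$ and mutual distances at least $N^{-K}$. Translate them by a uniform vector from the ball of radius $N^{-K}$. With probability $1-O(N^{3-d})$, no line through two nodes passes within $N^{-K-1}$ of the origin. All sines are then at least $N^{-4K-1}/4$, and the bound in (R2) grows by at most $CN^{-K}$. If the original rule satisfies (R2), Theorem 6.2 with a larger $K$ applies to the translated rule.

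### 6.3. The Exponent One Half Is Not Attained

**Theorem 6.5.** *Consider a finite Gaussian mixture on $\mathbb R^d$ in symmetric form, with arbitrary centres, such that all $A_j$ have spectrum in $[1/\kappa,\kappa]$ for some $\kappa\ge2$. Let $f$ be Lipschitz. Then transported Owen-scrambled nets with fixed base and fixed quality parameter have root-mean-square error*
$$
O\big(N^{-1/2-1/(108\,d\log\kappa)}\big).
$$
*The implied constant may depend on the mixture, on $f$ and on the net parameters.*

**Proof.** Put $\ell(t,x)=\min_j|\xi_j|$. Since $p_j\le Ce^{-(|\xi_j|^2-\ell^2)/2}$, we have $\sum_jp_j|\xi_j|^2\le\ell^2+C$. Moreover,
$$
v_j=a_j+(A_j-I)\xi_j=\frac{x-\xi_j}t,\qquad\|G_j^{-1}\|\le\min\Big(\kappa,\frac1{1-t}\Big).
$$
Inserting either expression for $v_j$ into (4.2) gives
$$
\|D_xv\|\le\min\Big(\kappa,\frac1t\Big)\min\Big(\kappa,\frac1{1-t}\Big)\ell^2+C(1+\ell).
$$
The product of the minima has integral at most $4+4\log(\kappa/2)\le6\log\kappa$. For large $\rho$, the derivative of the flow is therefore at most $\kappa^{7\rho^2}$ as long as $\ell\le\rho+2$ along the trajectory.

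Call $x$ *good* if $|x|\le\rho$ and $\ell\le\rho+1$ along its whole trajectory. As $\ell$ is $\kappa$-Lipschitz in $x$, a first-exit argument shows that
$$
|T(x)-T(x')|\le\kappa^{-\rho^2}\quad\text{if $x$ is good and }|x-x'|\le\kappa^{-8\rho^2}.
$$
At each fixed time the trajectory of $X\sim\gamma$ has the intermediate mixture law, so $\mathbb P(\ell>\rho)\le\gamma(|x|>\rho)$. For $|X|\le\rho$, the function $\ell$ is $C\rho$-Lipschitz in time along the trajectory. A union bound over $O(\rho)$ times shows that $X$ is good with probability at least $1-e^{-\rho^2/3}$.

The net is exact on functions that are constant on the cubes of a grid of side $h\asymp N^{-1/d}$. Define $\rho$ by $h=\kappa^{-9\rho^2}$. Let $U$ be uniform, and let $U'$ be an independent uniform point of the cube containing $U$. If $T^{\mathcal N}U$ is good, then
$$
|T^{\mathcal N}U-T^{\mathcal N}U'|\le Che^{(\rho+1)^2/2}\le\kappa^{-8\rho^2},
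$$
because $\log\kappa>1/2$. The function $g=f\circ T\circ T^{\mathcal N}$ has a finite fourth moment. Writing $\bar g$ for its cube averages, we obtain
$$
\|g-\bar g\|_2^2=\tfrac12\mathbb E|g(U)-g(U')|^2\le C\kappa^{-2\rho^2}+Ce^{-\rho^2/6}\le Ch^{1/(54\log\kappa)}.
$$
By Owen (1998), the variance of the rule is at most $CN^{-1}\|g-\bar g\|_2^2$. ∎

## 7. Conclusion and Outlook

Fix $d\ge6$ and use transported Owen-scrambled Sobol' points to estimate the mean. By Theorems 6.1 and 6.5, the infimum of the convergence exponent over finite Gaussian mixtures in symmetric form is exactly $1/2$, and it is not attained. A theorem promising a fixed gain for this transport must therefore restrict the mixture, even for linear integrands. A bound on the spectra of the scaling matrices is one restriction that suffices.

Three questions remain open. We do not know whether the infimum equals $1/2$ in dimensions two to five. We do not know the true dependence of the gain on $\kappa$, since our construction gives no explicit bound on it. Finally, we do not know whether (R1) can be dropped, which would cover unmodified sparse grids and deterministic Halton points.

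## Appendix A. Supporting Technical Results

### A.1. A Robust Horseshoe

Let $F$ be a $C^1$ field on $\mathbb R^4$, let $\mathcal K$ be compact and let $\eta>0$. Call a $C^1$ curve $\zeta$ *admissible* if $|\zeta'(\tau)-F(\zeta(\tau))|\le\eta$ whenever $\zeta([0,\tau])\subset\mathcal K$.

**Definition A.1.** Let $M\ge2$ be an integer. The field $F$ is *$M$-chaotic* if there are compact sets $\mathcal K'\subset\operatorname{int}\mathcal K$, a non-empty open set $\mathcal Q\subset\mathbb R^3$ and constants $\eta,C>0$ with the following properties.

- **(H1)** Let $\tau_*\ge C$ and $q\in\mathcal Q$. Let $\zeta^s$, $s\in[0,M+1]$, be a jointly continuous family of admissible curves on $[0,\tau_*]$ with $\zeta^s(0)=(s,q)$. Then $[0,M+1]$ contains at least $(M/2)^{\tau_*}$ disjoint intervals, each containing points $s_1,s_2$ whose curves stay in $\mathcal K'$ and satisfy $|\zeta_1^{s_i}(\tau_*)-i|\le1/3$ for $i=1,2$.
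- **(H2)** Let an admissible curve stay in $\mathcal K$ on $[0,\tau]$. If the $6\times6$ matrix $\Xi$ solves $\Xi'=(0_2\oplus DF(\zeta)+E)\Xi$ with $\Xi(0)=I$ and $\|E\|\le\eta$ throughout, then $\|\Xi(\tau)\|\le C(400M)^\tau$.

Any field whose values and derivatives are within $\eta/2$ of those of $F$ on $\mathcal K$ is again $M$-chaotic, with $\eta/2$ in place of $\eta$. The property also survives conjugation by $\operatorname{diag}(1,1,1,\lambda)$, $\lambda>0$, after adjusting the sets and constants.

**Lemma A.2.** *For every $M\ge2$ there is a compactly supported smooth field $W$ on $\mathbb R^3$ such that*
$$
V(\zeta)=\big(W(\bar\zeta),-\zeta_4\operatorname{div}W(\bar\zeta)\big),\qquad\bar\zeta=(\zeta_1,\zeta_2,\zeta_3),
$$
*is $M$-chaotic.*

**Proof.** Choose a smooth staircase function with $\operatorname{st}(X)=i$ for $|X-i|\le1/3$, $i\in\mathbb Z$, and $|\operatorname{st}'|\le4$. Choose smooth 1-periodic functions $k_1,k_2\ge0$, supported modulo one in $(0,1/2)$ and $(1/2,1)$, with integrals $\log(4M)$ and $\log(8M)$ over a period. Introduce coordinates by
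$$
\zeta=\Big(X,\ (Y+2)\cos2\pi\theta,\ (Y+2)\sin2\pi\theta,\ \frac Z{Y+2}\Big),\qquad Y>-2,
$$
and consider the system
$$
\theta'=1,\qquad Y'=-k_1(\theta)(Y-\operatorname{st}X),\qquad X'=k_2(\theta)(X-\operatorname{st}Y),\qquad Z'=(k_1-k_2)(\theta)Z.
$$
The first three equations define a field $W$ with divergence $k_2-k_1+Y'/(Y+2)$. The last one then says that $\zeta_4'=-\zeta_4\operatorname{div}W$. Let
$$
\mathcal K'=\{|X|\le4M,\ -1\le Y\le M+2,\ |Z|\le5M\},
$$
and let $\mathcal K$ be a compact neighbourhood of it in $\{Y>-2\}$. Cut $W$ off outside a neighbourhood of the projection of $\mathcal K$. The return map to $\theta\in\mathbb Z$ is
$$
Y^+=\operatorname{st}X+\frac{Y-\operatorname{st}X}{4M},\qquad X^+=\operatorname{st}Y^++8M(X-\operatorname{st}Y^+),\qquad Z^+=\frac Z2.
$$

*Proof of (H2).* The return map has Lipschitz constant at most $200M$. Along exact orbits that stay near $\mathcal K$, the time-$n$ flow thus has derivative at most $C_M(200M)^n$. The constant accounts for the coordinate changes and two incomplete periods. Fix $n$ so that this bound is at most $(400M)^n/2$. For small $\eta$, continuous dependence bounds the perturbed propagator over any time interval of length $n$ by $(400M)^n$. Multiplying these bounds gives (H2).

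*Proof of (H1).* For $i=1,\dots,M$ let $\mathcal S_i=\{|X-i|\le1/4,\ 0\le Y\le M+1,\ |Z|\le1\}$. An exact orbit that starts in $\mathcal S_i$ at an integer $\theta$ stays in the interior of $\mathcal K'$ for one period. Its $X$-coordinate is monotone, and it returns with
$$
|Y^+-i|\le\tfrac14,\qquad|Z^+|\le\tfrac12,\qquad X^+=i+8M(X-i).
$$
For small $\eta$, an admissible curve from the same point stays in $\mathcal K'$ until its return and has $\theta'\ge1-C\eta>0$. At equal values of $\theta$, it is within $1/100$ of the exact orbit in $(X,Y,Z)$. In particular, it returns with $0\le Y\le M+1$ and $|Z|\le1$. It returns with $X<0$ if it started at $X=i-1/4$, and with $X>M+1$ if it started at $X=i+1/4$.

Let $\mathcal Q$ be a small neighbourhood of $(\theta,Y,Z)=(0,1,0)$ on which $k_1=k_2=0$, and count the initial point as return number $0$. Extend the curves beyond $\tau_*$ by the exact flow. The return points above depend continuously on $s$. By the intermediate value theorem and induction, we find nested compact intervals $I(i_0,\dots,i_l)$, one for each word in $\{1,\dots,M\}$, such that:

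- for $s$ in this interval and $j\le l$, the $j$th return lies in $\mathcal S_{i_j}$;
- the $X$-coordinate of the $l$th return takes both values $i_l\pm1/4$.

Different words of equal length give disjoint intervals.

Let $n=\lfloor(1-C\eta)\tau_*\rfloor-1$. In each of the $M^n$ intervals for words of length $n$, compactness gives points $s_1$ and $s_2$ whose words continue with $1,1,\dots$ and $2,2,\dots$ respectively. Their curves have $\theta(\tau_*)\ge n$. For $s_i$, the returns just before and just after $\tau_*$ therefore both lie in $\mathcal S_i$. Monotonicity along the exact orbit gives $|X(\tau_*)-i|\le1/4+2/100<1/3$. Finally, $M^n\ge(M/2)^{\tau_*}$ for small $\eta$ and large $\tau_*$. ∎

**Lemma A.3.** *For every $M\ge2$ there is an $M$-chaotic softmax field.*

**Proof.** By $C^2$ approximation on a compact set, we may replace $W$ in Lemma A.2 by a real trigonometric polynomial $\sum_\nu c_\nu e^{\mathrm i\nu\cdot\bar\zeta}$. Dot products below are complex bilinear. For $k\ge0$ put $m_\nu=\sqrt{|\nu|^2+k^2}$ and define the real field
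$$
F_k(\zeta)=\sum_\nu e^{\mathrm i\nu\cdot\bar\zeta}\Big(c_\nu\cosh(m_\nu\zeta_4),\ -\mathrm i\,\nu\cdot c_\nu\frac{\sinh(m_\nu\zeta_4)}{m_\nu}\Big),
$$
where the last entry is zero for $\nu=0$. With $P=\operatorname{diag}(1,1,1,\lambda)$, we have $P^{-1}F_0(P\,\cdot)\to V$ locally in $C^1$ as $\lambda\to0$. So $F_0$ is $M$-chaotic. It remains to approximate $F_0$ by softmax fields in $C^1(B)$, for any given closed ball $B$.

We claim that for $k>0$ the field $F_k$ lies in the closed span of the fields $ue^{k\omega\cdot\zeta}$ with $(\omega,u)$ real and orthonormal. Let $\mathcal L$ be a continuous linear functional on $C^1(B;\mathbb C^4)$ that annihilates all of these. For $a\in\mathbb C^4$, the entire function
$$
\omega\mapsto\mathcal L\big((a-(a\cdot\omega)\omega)e^{k\omega\cdot\zeta}\big)
$$
vanishes on the real unit sphere. It therefore vanishes at $\omega'\cos\alpha+\omega''\sin\alpha$ for all real orthonormal $\omega',\omega''$ and all $\alpha\in\mathbb C$. The vectors $\omega_\pm=(\mathrm i\nu,\pm m_\nu)/k$ have this form. The $\nu$th term of $F_k$ equals
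$$
\tfrac12\sum_\pm a_\pm e^{k\omega_\pm\cdot\zeta},\qquad a_\pm=(c_\nu,\mp\mathrm i\,\nu\cdot c_\nu/m_\nu),\qquad a_\pm\cdot\omega_\pm=0.
$$
Hence $\mathcal L(F_k)=0$. The claim follows from the Hahn–Banach theorem by taking real parts.

Choose a finite sum $\sum_i\lambda_iu_ie^{k\omega_i\cdot\zeta}$ within $k$ of $F_k$ in $C^1(B)$, absorbing signs into the $u_i$ so that $\lambda_i>0$. Put $\Gamma=\sum_i\lambda_i$ and $\mu_i=\lambda_i/\Gamma$. The resulting softmax field is this sum divided by $\sum_i\mu_ie^{k\omega_i\cdot\zeta}$. The denominator is $1+O(k)$ in $C^1(B)$, uniformly in the choices. So the softmax fields converge to $F_0$ as $k\to0$. ∎

### A.2. Embedding a Softmax Field in the Tails

We split the coordinates of $\mathbb R^6$ into $x_H=(r,y)\in\mathbb R^2$ and $z\in\mathbb R^4$, and write $h_*=(1,1)$.

**Proposition A.4.** *Let $F$ be a softmax field, $\mathcal K\subset\mathbb R^4$ compact and $\eta>0$. In each of the two forms there are a centred finite mixture on $\mathbb R^6$ and a constant $c_*>0$ such that $T=P\circ\Psi\circ\Phi$, where:*

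1. *$P$ is a positive diagonal matrix;*
2. *$\Phi$ is a diffeomorphism satisfying (4.3) with an absolute constant $C$;*
3. *$\Psi$ is the final map of a smooth flow. For every large $R$, its time can be reparametrised to $\tau\in[0,R^2]$, with velocity $U(\tau,x)$, so that the following holds. Along any trajectory with $|x_H(0)-Rh_*|\le1$, as long as $\zeta=c_*Rz$ has stayed in $\mathcal K$,*
$$
\Big|\frac{d\zeta}{d\tau}-F(\zeta)\Big|\le\eta,\qquad\|D_xU-0_2\oplus DF(\zeta)\|\le\eta.\tag{A.1}
$$

In both forms we take $A_j=I+t_*B_j$ with $t_*>1$ and rescale time. The matrix paths become $I+tB_j$ for $t\in[0,t_*]$. The maps $\Phi$ and $\Psi$ correspond to $[0,1]$ and $[1,t_*]$. The parameter $\delta\in(0,1)$ is small, and constants in $O(\delta)$ depend only on $F$ and $\mathcal K$.

**Proof in the Cholesky form.** Order the coordinates as $(r,z,y)$. Use the weights $\mu_i$ and set
$$
B_i(r,z,y)=(0,\ \delta ru_i,\ \omega_i\cdot z),\qquad t_*^2=1+2k\Gamma/\delta.
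$$
Each $B_i$ is strictly lower triangular, with $\|B_i\|\le1$ and $B_i^2=0$. So $\xi_i=x-tB_ix$, and Lemma 4.1 gives assertion 2.

For $t\ge1$ use $tz$ as the new variable $z$. The matrix $P$ undoes this change at time $t_*$. Up to terms independent of $i$, the logarithm of the $i$th density is now
$$
(\delta ru_i+y\omega_i)\cdot z-\tfrac12(\omega_i\cdot z)^2,
$$
and the component velocity is $v_i=(0,\ t\delta ru_i+z/t,\ \omega_i\cdot z/t)$.

Put $c_*=1/k$. While $\zeta\in\mathcal K$ we have $z=O(1/R)$, and hence $r,y=R+O(1)$ for fixed $\delta$. Therefore
$$
p_i=\pi_i(\zeta)+O(\delta)+O(1/R),\qquad v_i=(0,t\delta Ru_i,0)+O(1).
$$
Up to a vector independent of $i$, we also have $\beta_i=(0,R(\omega_i+\delta u_i),0)+O(1)$. Set $\tau=\delta R^2(t^2-1)/(2k\Gamma)$. By (4.1) and (4.2), both left-hand sides in (A.1) are $O(\delta)+O(1/R)$. Choose $\delta$ small and then $R$ large. ∎

**Proof in the symmetric form.** Order the coordinates as $(r,y,z)$.

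*Step 1: a building block.* In the space $\mathbb R^5$ of $(y,z)$, let $\mathbf n$ be the unit vector along $y$, and let $\omega,u$ be orthonormal vectors in the $z$-space. Identify their span isometrically with $\mathbb R^3$ by
$$
\mathbf n=\frac{(1,1,1)}{\sqrt3},\qquad\omega=\frac{(-7,2,5)}{\sqrt{78}},\qquad u=\frac{(-1,4,-3)}{\sqrt{26}}.
$$
Let $S$ be $\operatorname{diag}(0,1,2)$ on this span and zero on its complement. Put
$$
m=(1,-8,9),\qquad b=-S\mathbf n-\delta m,\qquad q(s)=s(I+sS)^{-1}m.
$$
Direct calculation gives
$$
(I+sS)^{-1}(\mathbf n-sb)=\mathbf n+\delta q(s),\qquad\mathbf n\cdot q(s)=\frac{2s(s-1)^2}{\sqrt3(1+s)(1+2s)},\tag{A.2}
$$
$$
q(1)=-\sqrt{26}\,u,\qquad\frac d{ds}|q(s)|^2\Big|_{s=1}=24,\qquad(I+S)^{-1}\mathbf n=\frac{11}{18}\mathbf n-\frac{\sqrt{26}}{18}\omega.\tag{A.3}
$$
For $h=(h_1,h_2)$ define
$$
E(\ell,h)=-24\delta^2h_1^2\ell+\big|(I+e^\ell S)^{-1}(h_2\mathbf n-e^\ell h_1b)\big|^2.
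$$
By (A.2),
$$
E(\ell,h_*)-E(0,h_*)=2\delta\,\mathbf n\cdot q(e^\ell)+\delta^2\chi(\ell),\qquad\chi(\ell)=|q(e^\ell)|^2-26-24\ell.
$$
Since $|q(s)|\ge s$, the function $\chi$ is positive outside a fixed compact interval. On that interval $\chi\ge-C\ell^2$ by (A.3), and $\mathbf n\cdot q(e^\ell)\ge c\ell^2$. So for small $\delta$ and every $L$ there is $c_{\delta,L}>0$ with
$$
E(\ell,h_*)-E(0,h_*)\ge c_{\delta,L}\,\ell^2\qquad(|\ell|\le L).\tag{A.4}
$$

*Step 2: the mixture.* Put
$$
c_*=\frac{\sqrt{26}}{18k},\qquad c_F=\frac{\sqrt{26}\,c_*}\Gamma,\qquad L=\frac1{c_F\delta},\qquad t_*=e^L.
$$
Let $\Sigma$ be a fine finite grid in $[1,t_*]$. Put $\alpha_\sigma=\sqrt{1+24\delta^2\log\sigma}$, which lies in $[1,2]$ for small $\delta$. Let $O_i$ be an orthogonal map of $\mathbb R^5$ that fixes $\mathbf n$ and sends $(\omega,u)$ to $(\omega_i,u_i)$. The components are indexed by $j=(\sigma,i)$ with $\sigma\in\Sigma$ and have weights $\mu_i/|\Sigma|$. For a large $\Lambda$ set
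$$
S_j=\frac{O_iSO_i^\top}\sigma,\qquad b_j=\frac{O_ib}\sigma,\qquad B_j=\frac\Lambda{\alpha_\sigma}\begin{pmatrix}1\\b_j/\Lambda\end{pmatrix}\begin{pmatrix}1\\b_j/\Lambda\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&S_j\end{pmatrix}.
$$
Each $B_j$ is positive semidefinite, so each $A_j$ is symmetric positive definite.

Divide the first coordinate by $1+tΛ$ for all $t\in[0,t_*]$, and let $P$ undo this at time $t_*$. The paths become
$$
G_j(t)=\begin{pmatrix}\dfrac{1+t\Lambda/\alpha_\sigma}{1+t\Lambda}&\dfrac{tb_j^\top}{\alpha_\sigma(1+t\Lambda)}\\[2ex]\dfrac{tb_j}{\alpha_\sigma}&I+tS_j+\dfrac{tb_jb_j^\top}{\alpha_\sigma\Lambda}\end{pmatrix}.
$$
On $[0,1]$ these matrices are bounded by an absolute constant. For large $\Lambda$ so are their inverses, because the upper left entry lies in $[1/2,1]$, the upper right block is $O(1/\Lambda)$ and the lower right block is at least $I$. Also $\|\dot G_j\|\le C(1+\Lambda(1+t\Lambda)^{-2})$. Lemma 4.1 gives assertion 2.

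On $[1,t_*]$ the paths converge in $C^1$ as $\Lambda\to\infty$, uniformly in $j$. For the limiting paths, at $x=(r,x')$ with $x'=(y,z)$,
$$
\xi_j=(\alpha_\sigma r,\ \xi_j'),\qquad\xi_j'=(I+tS_j)^{-1}(x'-trb_j),\qquad v_j=\Big(0,\ \frac{x'-\xi_j'}t\Big).\tag{A.5}
$$

*Step 3: the dominant components.* Fix $\delta$. From now on $o(1)$ denotes a quantity that becomes uniformly small if we first take $\Sigma$ fine and $\Lambda$ large, and then take $R$ large. Constants $C_\delta$ do not depend on $\Sigma$, $\Lambda$ or $R$.

Consider $t\in[1,t_*]$ and points with $x_H=Rh$, $|h-h_*|\le1/2$ and $\zeta\in\mathcal K$. The number $e_\sigma=|G_j^{-1}(h,0)|^2$ and the determinant of $G_j$ do not depend on $i$, because $O_i$ fixes $\mathbf n$. Let $\beta_j^z$ be the $z$-part of $\beta_j$ at $(h,0)$. Then
$$
-\tfrac12|\xi_j|^2=-\tfrac12R^2e_\sigma+c_*^{-1}\beta_j^z\cdot\zeta+O(R^{-2}).\tag{A.6}
$$
Call $\sigma$ *active* if $e_\sigma\le\min_{\sigma'\in\Sigma}e_{\sigma'}+1/R$. The other components have total $p$-weight $O(e^{-R/2})$ and are negligible in (4.1) and (4.2).

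Put $\ell=\log(t/\sigma)\in[-L,L]$. By (A.5),
$$
e_\sigma=h_1^2(1+24\delta^2\log t)+E(\ell,h)+o(1).
$$
Some grid point has $\ell=o(1)$, so every active $\sigma$ satisfies $E(\ell,h)-E(0,h)\le o(1)$. By (A.4) and the smoothness of $E$, this difference is at least $c_{\delta,L}\ell^2-C_\delta|\ell|\,|h-h_*|$. Hence
$$
|\ell|\le C_\delta|h-h_*|+o(1)\qquad\text{for every active }\sigma.\tag{A.7}
$$

*Step 4: the dynamics.* At $\ell=0$ and $x=(h_*,0)$, formulae (A.2), (A.3) and (A.5) give, for the limiting paths,
$$
tv_j=(0,0,\delta\sqrt{26}\,u_i),\qquad\beta_j^z=kc_*\omega_i+O(\delta).\tag{A.8}
$$
The $x_H$-part of $\beta_j$ there depends on $t$ but not on $i$.

The $x_H$-part of the velocity vanishes in (A.8). So (A.7) gives $|\dot h|\le C_\delta|h-h_*|+o(1)$. Initially $|h-h_*|\le1/R$. Grönwall's inequality on the fixed interval $[1,t_*]$ shows that $h-h_*=o(1)$ as long as $\zeta$ stays in $\mathcal K$. In particular, $h$ never leaves the region considered in Step 3, and $\ell=o(1)$ for all active $\sigma$.

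For active components, $v_j/R$ and $\beta_j/R$ are therefore within $o(1)$ of their limiting values at $\ell=0$ and $(h_*,0)$. By (A.6), the conditional weights of the indices $i$, given any active $\sigma$, are $\pi_i(\zeta)+O(\delta)+o(1)$. However the weight is divided among the active $\sigma$, (4.1) and (4.2) yield
$$
t\dot\zeta=c_F\delta R^2\big(F(\zeta)+O(\delta)+o(1)\big),\qquad tD_xv=c_F\delta R^2\big(0_2\oplus DF(\zeta)+O(\delta)+o(1)\big).
$$
Set $\tau=c_F\delta R^2\log t\in[0,R^2]$. Choose $\delta$ first, then $\Sigma$ and $\Lambda$. This fixes the mixture, and (A.1) holds for all large $R$. ∎

### A.3. Proof of Theorem 5.1

It suffices to treat $d=6$, since replacing $A_j$ by $A_j\oplus I$ only adds dummy variables. Let $M$ be large. Take an $M$-chaotic softmax field from Lemma A.3 and apply Proposition A.4 with its $\mathcal K$ and $\eta$. Let $e$ be the unit vector along $z_1$. For large $R$ put
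$$
n_R=(M/2)^{R^2},\qquad\varrho=(800M)^{-R^2},
$$
so that $n_R\varrho=1600^{-R^2}$ does not depend on $M$.

Consider initial segments for $\Psi$ parallel to $e$, with $|x_H-Rh_*|\le1/2$ and $\zeta\in[0,M+1]\times\{q\}$, $q\in\mathcal Q$. They have length at most one. We can choose at least $cR^{-3}\varrho^{-5}$ of them at mutual distance at least $2\varrho$. By (A.1) and (H1), each contains at least $n_R$ disjoint intervals, with a point of *type* 1 and a point of *type* 2 in each. The trajectory of a point of type $i$ stays in $\mathcal K'$ and ends with $|\zeta_1-i|\le1/3$.

Take the closed ball of radius $\varrho$ around such a point. As long as all trajectories from the ball remain in $\mathcal K$, (A.1) and (H2) keep them within $C(400M)^{R^2}\varrho=C2^{-R^2}$ of the central one. In the variable $\zeta$ this distance is $O(R2^{-R^2})$. So for large $R$ none of them reaches the boundary of $\mathcal K$, and all end with $|\zeta_1-i|\le2/5$.

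On each segment at least $n_R/2$ of the intervals have length at most $2/n_R$. Keep every second one of these. Any two retained points of type 1 on a segment have a point of type 2 between them, so their balls are disjoint. Let $\mathcal E\subset\mathbb R^6\times\mathbb R^6$ be the union, over the retained intervals, of the product of the type 1 ball and the type 2 ball. Its Lebesgue measure is at least
$$
cR^{-3}\varrho^{-5}\,n_R\,\varrho^{12}=cR^{-3}\,n_R^{-6}\,1600^{-7R^2}.
$$
Each pair in $\mathcal E$ lies in the ball of radius $2R$ and has distance at most $4/n_R$.

Pull $\mathcal E$ back by $\Phi\times\Phi$. By (4.3), distances and volumes change by factors at most $e^{CR^2}$, and the Gaussian density on the preimage is at least $e^{-CR^2}$. Here $C$ is absolute. Thus there are absolute constants $C_1,C_2$ such that, for large $R$, the preimage consists of pairs at distance at most
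$$
\Delta:=e^{C_1R^2}/n_R
$$
and has $\gamma\otimes\gamma$-measure at least $\Delta^6e^{-C_2R^2}$. Factors that depend on $M$ but not on $R$ have been absorbed by taking $R$ large. If $M$ satisfies $\log(M/2)\ge C_1+C_2/\varepsilon$, this measure is at least $\Delta^{6+\varepsilon}$.

Finally, $e\cdot T$ equals $c'/R$ times the final value of $\zeta_1$, with $c'>0$ fixed. For each pair, these final values lie in $[3/5,7/5]$ and $[8/5,12/5]$. Write $\varphi(s)=\varphi(0)+as^l+O(s^{l+1})$ with $a\ne0$ and $l\ge1$. The two values of $\varphi(e\cdot T)$ differ by at least $cR^{-l}$, which exceeds $\Delta^\varepsilon$ for large $R$. As $R$ runs through all large real numbers, $\Delta$ runs through all small ones. This proves (3.1). ∎

### A.4. Directions of Randomly Shifted Points

**Lemma A.5.** *Let $d\ge2$, and let $N$ points in the cube have mutual toroidal maximum-norm distances at least $N^{-K}$. Apply a uniform random shift modulo one and then $T^{\mathcal N}$. With probability $1-O(1/N)$, the angle between any two of the resulting nodes has sine at least $N^{-K-13}$.*

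**Proof.** With probability $1-O(1/N)$, all nodes have norm at most $N$ and all coordinates have modulus at least $N^{-2}$. Fix two nodes $X,X'$. In some coordinate $i$ the original points differ by $a$ modulo one, where $N^{-K}\le|a|\le1/2$. Take $j\ne i$ and condition on $\lambda=X_j'/X_j$, which is independent of the $i$th coordinate of the shift.

On the event above, a sine below $N^{-K-13}$ forces $|X_i'-\lambda X_i|\le s:=N^{-K-9}$. Let $\mathsf F$ be the standard normal distribution function and put $G(u)=\mathsf F(\lambda\mathsf F^{-1}(u))-u$. Then $G(U)$ is within $s$ of $a+\mathbb Z$, where $U=\mathsf F(X_i)$ is uniform. Since $|G|<1$, at most three values in $a+\mathbb Z$ matter. There are three cases.

- If $\lambda\le0$, then $G'\le-1$ and the probability is $O(s)$.
- If $|\lambda-1|\le|a|/2$, then $|G|\le|\log\lambda|/4\le|a|/2$ and the event is impossible.
- Otherwise $G'(u)=\lambda e^{(1-\lambda^2)x^2/2}-1$ with $x=\mathsf F^{-1}(u)$. For $\vartheta=N^{-K-6}$, the condition $|G'|\le\vartheta$ confines $x^2$ to an interval of length $O(\vartheta/|a|)$, which has probability $O(N^{-3})$. The complement consists of at most three intervals on which $|G'|>\vartheta$. These contribute $O(s/\vartheta)=O(N^{-3})$.

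A union bound over the pairs completes the proof. ∎
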